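# On Approximating the Shape of Minimum Volume Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Khachiyan, of Kumar and Yıldırım, and of Todd and Yıldırım approximate the minimum volume enclosing ellipsoid of a finite set $\mathcal A\subset\mathbb R^d$ in volume. We ask what it costs to approximate the ellipsoid itself, within a factor $\rho$ in every direction. Suppose that $\mathcal A$ is accessed through an oracle that returns a point maximizing a given function. For $2\le\rho\le\sqrt{d/\log d}/200$, we prove that $\Theta(d^2/\rho^2)$ calls are necessary and sufficient to find an enclosing ellipsoid of this accuracy. The lower bound holds for randomized algorithms, and the algorithm of Todd and Yıldırım attains it. We then show that this notion of approximation admits no small core sets. In the worst case, a subset whose minimum volume ellipsoid is within a factor $\rho$ of that of $\mathcal A$ needs $\Omega(d^2/\rho^{12})$ points. For every fixed $\rho$, this is the order of John's bound for reproducing the ellipsoid exactly. If the subset must keep its property when further points of $\mathcal A$ are added, as core sets for the volume do, the worst-case size is $\Theta(d^2/\rho^2)$ for $1\le\rho\le\sqrt d$.

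**Keywords:** Löwner ellipsoid, core sets, oracle complexity, randomized lower bounds, Frank–Wolfe method.

## 1 Introduction

Consider a finite set $\mathcal A=\{a^1,\dots,a^m\}$ that affinely spans $\mathbb R^d$, and write $\mathrm{MVEE}(\mathcal A)$ for the ellipsoid of least volume containing it. We study how much of $\mathcal A$ must be examined, and how much must be kept, in order to know this ellipsoid approximately.

Accuracy is usually measured by volume. An ellipsoid $\mathcal E$ is a $(1+\eta)$-approximation of $\mathrm{MVEE}(\mathcal A)$ if

$$\mathcal A\subseteq\mathcal E,\qquad \mathrm{Vol}(\mathcal E)\le(1+\eta)\,\mathrm{Vol}(\mathrm{MVEE}(\mathcal A)).\tag{1}$$

Khachiyan's method [10] was given a sparse starting point by Kumar and Yıldırım [11], and Todd and Yıldırım [18] analyzed a version that also drops points (the TY algorithm). In $O(d\log d+d/\epsilon)$ iterations, the TY algorithm achieves (1) with $1+\eta=(1+\epsilon)^{(d+1)/2}$ and finds a $(1+\epsilon)d$-rounding of $\mathrm{conv}(\mathcal A)$. Each iteration asks for one point of $\mathcal A$, the farthest in the current ellipsoidal norm. The retained points form a *core set*: a subset whose minimum volume ellipsoid has the right volume up to the factor $1+\eta$. For fixed $\epsilon$, the number of points requested and the number retained are nearly linear in $d$.

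Several applications need the ellipsoid and not just its volume. It encodes the information matrix of a D-optimal design [15], and correlation coefficients are estimated from it [16]. Given $\rho\ge1$, we say that $\mathcal E$ is *$\rho$-close* to $\mathrm{MVEE}(\mathcal A)$ if

$$\rho^{-1}\,\mathrm{MVEE}(\mathcal A)\subseteq\mathcal E\subseteq\rho\,\mathrm{MVEE}(\mathcal A),\tag{2}$$

where scaling is about the center. An affinely spanning subset $\mathcal X\subseteq\mathcal A$ is a *$\rho$-shape core set* if $\mathrm{MVEE}(\mathcal X)$ is $\rho$-close to $\mathrm{MVEE}(\mathcal A)$. It is *hereditary* if every $\mathcal Y$ with $\mathcal X\subseteq\mathcal Y\subseteq\mathcal A$ is a $\rho$-shape core set. Core sets for the volume are automatically hereditary in this sense.

Earlier work gives reason to expect nearly linear bounds for (2) as well. For enclosing balls, a core set for the radius also locates the ball [2]. For ellipsoids, John [9] showed that $O(d^2)$ points determine $\mathrm{MVEE}(\mathcal A)$ exactly, and typical convex bodies do have quadratically many contact points (Gruber [7]). However, Rudelson [13], Srivastava [14], and Friedland and Youssef [6] showed that a small perturbation of the body reduces this number to $O(d\log d)$, and then to $O(d)$. Likewise, the theorem of Batson, Spielman, and Srivastava [3] approximates the optimal information matrix within a constant factor by a weighted sum over $O(d)$ points. These results perturb the body or prescribe the weights. They do not control the minimum volume ellipsoid of a subset of the given points.

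We show that this expectation fails for algorithms and for core sets. Our algorithms access $\mathcal A$ through a *maximization oracle*: given any function $\varphi:\mathbb R^d\to\mathbb R$, it returns the lexicographically first maximizer of $\varphi$ over $\mathcal A$. Linear optimization and farthest-point computations are special cases, and all other computation is free. We prove the following worst-case bounds.

1. For $2\le\rho\le\sqrt{d/\log d}/200$, finding an ellipsoid that contains $\mathcal A$ and satisfies (2) takes $\Theta(d^2/\rho^2)$ oracle calls, with or without randomization. The TY algorithm is optimal up to a constant factor throughout this range (Theorems 3.1 and 4.1).
2. A $\rho$-shape core set may need $\Omega(d^2/\rho^{12})$ points (Theorem 5.1). Thus the order of John's bound cannot be improved for any fixed $\rho$, however large.
3. For $1\le\rho\le\sqrt d$, the size required of a hereditary $\rho$-shape core set is $\Theta(d^2/\rho^2)$ (Theorem 5.2).

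The familiar lower bounds for Frank–Wolfe methods [4, 8] show that a sparse solution has a poor objective value. They do not apply to (2), because by [3] a sparse combination can have the right shape. Our lower bound allows an arbitrary output, and it works by hiding one thin direction of the ellipsoid. It is consistent with the linear convergence result of [1], whose constants depend on the data. Methods that reweight all $m$ points in each iteration, such as [5, 12], lie outside our model.

Section 2 collects the optimality conditions. Section 3 analyzes the shape of the ellipsoid produced by the TY algorithm, and Section 4 proves the matching lower bound. Section 5 treats core sets, and Section 6 states what remains open.

### 1.1 Notation

We put $n:=d+1$. The $k$th unit vector is $e^k$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. For positive definite $M$, we write $\|x\|_M:=(x^TMx)^{1/2}$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. Implied constants are absolute unless a parameter is declared fixed. We make no attempt to optimize them.

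## 2 Preliminaries

For a positive definite matrix $S$, let $\mathcal E(S,c):=\{x:\|x-c\|_{S^{-1}}\le1\}$. The maximum of $y^T(x-c)$ over this ellipsoid is $\|y\|_S$. Hence $S\preceq S'$ whenever a translate of $\mathcal E(S,c)$ lies in $\mathcal E(S',c')$. By the triangle inequality,

$$\mathcal A=-\mathcal A\ \text{ and }\ \mathcal A\subseteq\mathcal E(S,c)\quad\text{imply}\quad\mathcal A\subseteq\mathcal E(S,0).\tag{3}$$

If $S_{\mathcal J}$ is the principal submatrix of $S$ on an index set $\mathcal J$, and $x_{\mathcal J}$ is the corresponding part of $x$, then

$$x_{\mathcal J}^T(S_{\mathcal J})^{-1}x_{\mathcal J}\le x^TS^{-1}x.\tag{4}$$

Indeed, the right side is $\max_y(2y^Tx-y^TSy)$, and the left side is the same maximum over $y$ supported on $\mathcal J$.

For a probability vector $p$ on $\mathcal A$, let $c(p)$ be its mean and $\Sigma(p)$ its covariance matrix. Put $q^i:=(a^i,1)\in\mathbb R^n$ and $\Lambda(p):=\sum_ip_iq^i(q^i)^T$. Omitting the argument $p$, we have, for nonsingular $\Sigma$,

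$$\Lambda=\begin{bmatrix}\Sigma+cc^T&c\\c^T&1\end{bmatrix},\qquad \|(x,1)\|_{\Lambda^{-1}}^2=1+\|x-c\|^2_{\Sigma^{-1}}.\tag{5}$$

The following conditions are classical [9, 15]; see also [17, 18].

**Lemma 2.1** *(a) There is a probability vector $p^*$ with $\Lambda(p^*)$ nonsingular and $(q^i)^T\Lambda(p^*)^{-1}q^i\le n$ for all $i$, with equality when $p_i^*>0$. We call such a vector optimal. Every optimal vector satisfies $\mathrm{MVEE}(\mathcal A)=\mathcal E(d\,\Sigma(p^*),c(p^*))$, and some optimal vector has at most $n(n+1)/2$ positive components.*

*(b) If $\mathcal A=-\mathcal A$, then $\mathrm{MVEE}(\mathcal A)$ is centered at the origin. It equals $\mathcal E(S,0)$ if and only if $\mathcal A\subseteq\mathcal E(S,0)$ and $S=\sum_iw_ia^i(a^i)^T$ for nonnegative weights $w_i$ supported on the boundary of $\mathcal E(S,0)$. In that case $\sum_iw_i=d$.*

We say that $\mathcal A$ is in *standard position* if $c(p^*)=0$ and $\Sigma(p^*)=I$. Then $\Lambda(p^*)=I$, and $\mathrm{MVEE}(\mathcal A)$ is the ball of radius $\sqrt d$ about the origin. An affine map brings any set into this position.

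## 3 The Shape Computed by the TY Algorithm

By [18, Theorem 4.1], for $\epsilon\in(0,1)$ the TY algorithm finds in $O(d\log d+d/\epsilon)$ iterations a probability vector $p$ with

$$(q^i)^T\Lambda(p)^{-1}q^i\le(1+\epsilon)n,\qquad i=1,\dots,m.\tag{6}$$

Its initialization maximizes $2d$ linear functions over $\mathcal A$. Each iteration maximizes one quadratic function over $\mathcal A$ and otherwise uses only points already obtained. The same bound therefore holds for the number of oracle calls. A short averaging argument turns (6) into a statement about shape.

**Theorem 3.1** *Let $1<\rho\le\sqrt d$. With $\epsilon=(\rho-1)^2/(16n)$, the TY algorithm makes*

$$O\left(d\log d+d^2/(\rho-1)^2\right)$$

*oracle calls and yields an ellipsoid that contains $\mathcal A$ and is $\rho$-close to $\mathrm{MVEE}(\mathcal A)$.*

**Proof.** Put $\gamma:=(\rho-1)/4$, so that $n\epsilon=\gamma^2$. Let $p$ satisfy (6), with mean $c$ and covariance $\Sigma$. By (5), the ellipsoid $\mathcal E:=\mathcal E((d+\gamma^2)\Sigma,c)$ contains $\mathcal A$. To verify (2), we may assume standard position.

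Average $\|a^i-c\|^2_{\Sigma^{-1}}\le d+\gamma^2$ with respect to $p^*$, and $\|a^i\|^2\le d$ with respect to $p$. This gives

$$\mathrm{tr}\,\Sigma^{-1}+\|c\|^2_{\Sigma^{-1}}\le d+\gamma^2,\qquad \mathrm{tr}\,\Sigma+\|c\|^2\le d.$$

Adding, we find that the eigenvalues $\lambda_k$ of $\Sigma$ satisfy

$$\sum_k\left(\lambda_k^{1/2}-\lambda_k^{-1/2}\right)^2+\|c\|^2+\|c\|^2_{\Sigma^{-1}}\le\gamma^2.$$

Thus $\lambda_k^{\pm1/2}\le1+\gamma$, and both norms of $c$ are at most $\gamma$.

Let $\delta:=\gamma/\sqrt d\le\min\{\gamma,1/4\}$. For $x\in\mathcal E$,

$$\|x\|/\sqrt d\le\delta+(1+\gamma)(1+\delta)\le1+4\gamma=\rho.$$

Conversely, if $\|x\|\le\sqrt d/\rho$, then $\|x-c\|_{\Sigma^{-1}}/\sqrt d\le(1+\gamma)/\rho+\delta$. This is at most 1 because $(1-\delta)(1+4\gamma)\ge1+2\gamma$. Hence $x\in\mathcal E$. $\square$

## 4 A Matching Lower Bound

Our instances contain many candidate points, a few of which are *marked*. The marked points lie in a hyperplane. In the norm determined by the points of this hyperplane, they are slightly longer than the other candidates, which forces the minimum volume ellipsoid to be thin across the hyperplane.

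Whether a candidate is marked depends on the product of two random signs stored in different points. An algorithm must therefore inspect the candidates essentially one by one, and it cannot locate the hyperplane until it has found many marked points.

### 4.1 The Instances

Let $L$ and $b$ be positive integers such that $h:=Lb$ satisfies $3h+1\le d$. Divide $\{1,\dots,h\}$ into $L$ groups of size $b$. A *cell* is an ordered pair $(i,j)$ of indices from the same group, so there are $hb$ cells. An instance is specified by

- a permutation $\pi$ of $\{1,\dots,h\}$ that preserves each group, and
- two signs $\sigma_{ij},\tau_{ij}\in\{\pm1\}$ for each cell.

The cells $(i,\pi(i))$ are *marked*. Put $\xi_{ij}:=-\sigma_{ij}$ for marked cells and $\xi_{ij}:=\sigma_{ij}$ for the others.

Write points as $x=(u,z,t)\in\mathbb R^h\times\mathbb R^{d-h-1}\times\mathbb R$. Each group determines a *block* of $2b$ coordinates of $z$, namely $i$ and $h+i$ for $i$ in the group. Define a symmetric matrix $C$ of order $d-h-1$ as follows. For each cell, $C_{i,h+j}=C_{h+j,i}=\sigma_{ij}$. For all other pairs $k\ne l$ in a common block, $C_{kl}=1$. The remaining entries are zero. Let $\kappa:=1/(8b)$.

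The set $\mathcal A$ consists of the following points and their negatives:

1. $(0,0,1)$, and $(0,e^k,0)$ for every $k$;
2. $\left(0,\ (2-2\kappa)^{-1/2}(e^k+C_{kl}e^l),\ 0\right)$ for $k<l$ with $C_{kl}\ne0$;
3. $\left(e^i,\ \pm\tfrac13(e^i+\xi_{ij}e^{h+j}),\ \tau_{ij}\right)$ for every cell $(i,j)$.

It spans $\mathbb R^d$ and has $O(d+hb)$ points. Define $y\in\mathbb R^d$ by

$$y^Tx:=t-\sum_{i=1}^h\tau_{i,\pi(i)}u_i.\tag{7}$$

**Lemma 4.1** *For every instance, $\mathrm{MVEE}(\mathcal A)=\mathcal E(S^*,0)$ with $y^TS^*y\le72b$.*

**Proof.** Put $\mu:=1-\frac29(1+\kappa)\ge\frac34$ and

$$\Phi(u,z):=\mu\|u\|^2+z^T(I-\kappa C)z.$$

The absolute row sums of $\kappa C$ are at most $1/4$, so $\Phi$ is positive definite.

Let $\mathcal A_0$ be obtained from $\mathcal A$ by removing $\pm(0,0,1)$ and the points of type 3 in unmarked cells. On $\mathcal A_0$, we have $\Phi=1$ and $y^Tx=0$. At a point of type 3 in an unmarked cell,

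$$\Phi=\mu+\tfrac29(1-\kappa)=1-\frac1{18b},\qquad|y^Tx|\le2.$$

At $\pm(0,0,1)$, we have $\Phi=0$ and $|y^Tx|=1$. Therefore

$$\mathcal A\subseteq\mathcal E_1:=\left\{x:\Phi(u,z)+\frac{(y^Tx)^2}{72b}\le1\right\}.$$

We next show that $\{\Phi\le1\}$ is the minimum volume ellipsoid of $\mathcal A_0$ within the hyperplane $y^Tx=0$, on which $(u,z)$ are coordinates. By Lemma 2.1(b), it suffices to express the block diagonal matrix with blocks $\mu^{-1}I$ and $R:=(I-\kappa C)^{-1}$ as a nonnegative combination of outer products of points of $\mathcal A_0$.

In the expansion $R=\sum_{\nu\ge0}(\kappa C)^\nu$, the term with $\nu\ge1$ has absolute row sums at most $4^{-\nu}$. Its entries are at most $4^{1-\nu}\kappa$ in absolute value. Consequently, the absolute row sums of $R-I$ are at most $1/3$, and $|R_{kl}-\kappa C_{kl}|\le\kappa/3$ for $k\ne l$. Since $R$ has the block structure of $C$, the off-diagonal entries of $R$ and $C$ have the same signs and the same zeros.

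Give weight $1/(2\mu)$ to each of the two listed points of type 3 in every marked cell. This produces $\mu^{-1}I$ in the $u$ coordinates and no cross terms between $u$ and $z$. In the $z$ coordinates, it remains to produce

$$R':=R-\frac1{9\mu}\sum_{(i,j)\text{ marked}}(e^i-\sigma_{ij}e^{h+j})(e^i-\sigma_{ij}e^{h+j})^T.$$

The off-diagonal entries of $R'$ still have the signs of $C$. Because $\pi$ is a permutation, each coordinate occurs in at most one term of the sum. Hence

$$\Delta_k:=R'_{kk}-\sum_{l\ne k}|R'_{kl}|\ge\frac23-\frac2{9\mu}>0.$$

The identity

$$R'=\sum_k\Delta_k\,e^k(e^k)^T+\sum_{k<l}|R'_{kl}|\,(e^k+C_{kl}e^l)(e^k+C_{kl}e^l)^T$$

now supplies the weights for the points of types 1 and 2.

Finally, the volume of an ellipsoid centered at the origin is proportional to the product of the volume of its section by $y^Tx=0$ and the maximum of $y^Tx$ over the ellipsoid. The section of $\mathrm{MVEE}(\mathcal A)$ contains $\mathcal A_0$, so its volume is at least that of the section of $\mathcal E_1$. The volume of $\mathrm{MVEE}(\mathcal A)$ is at most that of $\mathcal E_1$. The maximum of $y^Tx$ over $\mathrm{MVEE}(\mathcal A)$ is therefore at most its maximum over $\mathcal E_1$, which is $\sqrt{72b}$. $\square$

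### 4.2 Analysis of an Arbitrary Algorithm

Choose $\pi$ and all the signs independently and uniformly at random. Fix a deterministic algorithm that makes at most $N$ oracle calls.

We simulate the oracle by opening cells. To *open* $(i,j)$ is to learn $\sigma_{ij}$, $\tau_{ij}$, and whether the cell is marked. Let $\mathcal U$ be the union of the finitely many instances. A point of $\mathcal U$ either occurs in every instance or is associated with a unique cell, whose opening decides whether the point is in $\mathcal A$.

Given $\varphi$, scan $\mathcal U$ in decreasing order of $\varphi$, breaking ties lexicographically. On reaching a point whose cell has never been opened, open that cell. Stop at the first point of $\mathcal A$, which is the oracle's answer.

**Lemma 4.2** *If $N\le hb/7200$, then with probability at least $4/5$ more than $h/2$ marked cells remain unopened at termination.*

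**Proof.** Condition on $\pi$ and on the history of the simulation. The two signs of an unopened cell are still uniform, so any specified point associated with it belongs to $\mathcal A$ with probability at least $1/4$. Each opening thus ends the current scan with conditional probability at least $1/4$. The expected number of openings is at most $4N$, and the probability of more than $40N$ openings is at most $1/10$.

Put $r:=\lceil h/2\rceil$. Any $k$ specified cells of one group are all marked with probability zero or

$$\frac{(b-k)!}{b!}\le(b!)^{-k/b}\le(3/b)^k.$$

The groups are independent, so any $r$ specified cells are all marked with probability at most $(3/b)^r$.

Now fix all the signs $\sigma_{ij}$ and $\tau_{ij}$. The next cell opened is then determined by which of the preceding openings found marked cells. Prescribing the times of the first $r$ such finds therefore determines the $r$ cells found. A union bound over these times shows that the probability of finding $r$ marked cells in the first $40N$ openings is at most

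$$\binom{40N}{r}\left(\frac3b\right)^r\le\left(\frac{360N}{rb}\right)^r\le\left(\frac{720N}{hb}\right)^r\le\frac1{10}.$$

Outside the two exceptional events, at most $r-1<h/2$ marked cells are opened. $\square$

Say that the algorithm *succeeds* if its output $\mathcal E(S,c)$ contains $\mathcal A$ and satisfies $S\preceq\rho^2S^*$. This is weaker than containing $\mathcal A$ and being $\rho$-close.

**Lemma 4.3** *Conditioned on more than $h/2$ marked cells remaining unopened, the algorithm succeeds with probability at most $(1160\rho^2/L)^{1/2}$.*

**Proof.** Condition on $\pi$ and on the entire simulation. This fixes $S$ and the set $\mathcal J$ of indices $i$ for which $(i,\pi(i))$ is unopened. The vector $s:=(\tau_{i,\pi(i)})_{i\in\mathcal J}$ is still uniform on $\{\pm1\}^{\mathcal J}$. Write $y(s)$ for the vector in (7), and let $G$ be the principal submatrix of $S$ on the coordinates $u_i$, $i\in\mathcal J$.

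For each $i$, every instance has a point with $u=e^i$. By (3) and (4), success is impossible unless $(G^{-1})_{ii}\le1$ for all $i\in\mathcal J$, so we assume these inequalities. By Lemma 4.1, success also requires

$$\|y(s)\|_S^2\le\beta:=72\rho^2b.\tag{8}$$

Let $\theta$ be the probability of (8). Take an independent copy $s'$ of $s$, and put $v:=(s-s')/2$. If $s$ and $s'$ both satisfy (8), the triangle inequality gives $v^TGv\le\beta$. The Cauchy–Schwarz inequality then gives

$$\|v\|^4\le\beta\,v^TG^{-1}v.$$

The variable $\|v\|^2$ is binomial with parameters $|\mathcal J|$ and $1/2$. The mean of $v^TG^{-1}v$ is $\frac12\mathrm{tr}\,G^{-1}\le|\mathcal J|/2$. By the inequalities of Chebyshev and Markov,

$$\theta^2\le\Pr\left[\|v\|^2<\frac{|\mathcal J|}4\right]+\Pr\left[v^TG^{-1}v\ge\frac{|\mathcal J|^2}{16\beta}\right]\le\frac{4+8\beta}{|\mathcal J|}\le\frac{1160\rho^2}{L}.\qquad\square$$

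**Theorem 4.1** *Let $1\le\rho\le\sqrt d/200$. Suppose that, for every finite centrally symmetric spanning set $\mathcal A\subset\mathbb R^d$, a randomized algorithm makes at most $N$ calls to the maximization oracle. Suppose also that, with probability at least $2/3$, it returns an ellipsoid that contains $\mathcal A$ and has a translate inside $\rho\,\mathrm{MVEE}(\mathcal A)$. Then $N=\Omega(d^2/\rho^2)$.*

**Proof.** Take $L:=\lceil10^4\rho^2\rceil$ and $b:=\lfloor(d-1)/(3L)\rfloor$. Since $d\ge40000\rho^2$, we have $b\ge1$, and hence $b\ge(d-1)/(6L)$.

Assume that $N\le hb/7200$. Following Yao [19], fix the random choices of the algorithm and average over our instances. By Lemmas 4.2 and 4.3, the probability of success is at most $1/5+\sqrt{0.116}<2/3$. This holds for all choices of the algorithm, which contradicts the hypothesis. Thus

$$N>\frac{Lb^2}{7200}\ge\frac{(d-1)^2}{7200\cdot36L}=\Omega(d^2/\rho^2).\qquad\square$$

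**Corollary 4.1** *For deterministic algorithms, and for randomized algorithms with success probability $2/3$, the worst-case number of calls to the maximization oracle is*

*(a) $\Theta(d^2/\rho^2)$ to find a $\rho$-close ellipsoid containing $\mathcal A$, when $2\le\rho\le\sqrt{d/\log d}/200$;*

*(b) $\Theta(d^2)$ to find a $(1+\eta)$-approximation, for each fixed $\eta>0$ as $d\to\infty$.*

*The TY algorithm attains both bounds.*

**Proof.** Part (a) combines Theorems 3.1 and 4.1. The upper bound in (b) is the result of [18] quoted in Section 1.

For the lower bound in (b), let $\mathcal A=-\mathcal A$, and let $\mathcal E(S,c)$ satisfy (1). By (3) and Lemma 2.1(b), the eigenvalues $\lambda_k$ of $S^{-1}S^*$ have sum at most $d$. Their product is at least $(1+\eta)^{-2}$, so

$$\sum_k(\lambda_k-1-\log\lambda_k)\le2\log(1+\eta).$$

Every term is nonnegative. Thus $-\log\lambda_k\le1+2\log(1+\eta)$ for each $k$, and $S\preceq4(1+\eta)^2S^*$. Apply Theorem 4.1 with $\rho=2(1+\eta)$. $\square$

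**Remark:** Section 3 of [18] identifies Khachiyan's method with the polar of a deepest cut ellipsoid method. Theorem 4.1 has a polar form as well. Consider the polytope $\{x:|(a^i)^Tx|\le1,\ i=1,\dots,m\}$, and ask for an inscribed ellipsoid that contains $1/\rho$ times the inscribed ellipsoid of maximum volume. Centering such an ellipsoid and taking its polar solves the problem of Theorem 4.1. For the same range of $\rho$, any method therefore needs $\Omega(d^2/\rho^2)$ cuts, even if it may always request the deepest one.

## 5 Core Sets for the Shape

### 5.1 A Family of Vectors That Is Hard to Thin Out

Both lower bounds in this section use two families of points. One is essentially a coordinate basis. The other can take the place of that basis in John's conditions, but only if quadratically many of its members are present. An extra coordinate records how the optimal weight is divided between the families.

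Let $h\ge4$ be a power of two, and put $r:=2h-2$. Let $\mathcal G$ be the direct sum of two vector spaces over the field with two elements, each of cardinality $h$. Let $\mathcal K$ consist of the $r$ nonzero elements of the two summands. Every nonzero element of $\mathcal G$ is a sum of two distinct elements of $\mathcal K$. For elements of a single summand, this uses $h\ge4$.

For each of the $h^2$ characters $\chi:\mathcal G\to\{\pm1\}$, define the unit vector

$$v^\chi:=r^{-1/2}\,(\chi(g))_{g\in\mathcal K}\in\mathbb R^r.$$

Orthogonality of characters gives

$$\sum_\chi v^\chi=0,\qquad h^{-2}\sum_\chi v^\chi(v^\chi)^T=I/r.\tag{9}$$

The next lemma is an instance of the standard Parseval argument that a function with small support has large nontrivial Fourier mass. For positive definite $H$, put

$$\Psi(H):=\mathrm{tr}(H+H^{-1}-2I).$$

This quantity is nonnegative, and it is additive over the blocks of a block diagonal matrix.

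**Lemma 5.1** *Let $H=D+\sum_\chi w_\chi v^\chi(v^\chi)^T$ be positive definite, where $D$ is diagonal and $w\ge0$ has at most $k$ nonzero components, with $0<k\le h^2/2$. If $\Psi(H)\le\beta$, then*

$$\Big(\sum_\chi w_\chi\Big)^2\le4\beta(\beta+2)k.$$

**Proof.** The eigenvalues of $H$ satisfy $\sum_j(\lambda_j-1)^2/\lambda_j\le\beta$. In particular $\lambda_j\le\beta+2$, and hence $\|H-I\|_F^2\le\beta(\beta+2)$.

Let $W:=\sum_\chi w_\chi$ and $\hat w(g):=\sum_\chi w_\chi\chi(g)$. For distinct $g,g'\in\mathcal K$, we have $H_{gg'}=\hat w(g+g')/r$. Every nonzero element of $\mathcal G$ arises from at least two ordered pairs. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\|H-I\|_F^2\ge\frac2{r^2}\Big(h^2\sum_\chi w_\chi^2-W^2\Big)\ge\frac{2W^2}{r^2}\Big(\frac{h^2}k-1\Big)\ge\frac{W^2}{4k}.\qquad\square$$

### 5.2 Arbitrary Shape Core Sets

**Theorem 5.1** *For every $d$ and every $\rho\ge1$, there is a finite centrally symmetric spanning set $\mathcal A\subset\mathbb R^d$ whose $\rho$-shape core sets all have at least $2^{-17}d^2/\rho^{12}$ points.*

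**Proof.** If $d<64\rho^4$, the bound is less than one. Otherwise, let $h$ be the largest power of two with $4h\le n$, so that $h>d/8$. Put

$$\omega:=\frac h{4\rho^4}\ge2,\qquad\alpha:=(1-1/\omega)^{1/2}.$$

Write $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$, and place the vectors $v^\chi$ in the first $r$ coordinates of $z$. Let $\mathcal A$ consist of the *coordinate points* $\pm(e^k,0)$ and the *character points* $\pm(\alpha v^\chi,1)$.

All these points lie on the boundary of $\{\|z\|^2+t^2/\omega\le1\}$. Spread total weight $\omega$ uniformly over the character points. By (9), their weighted outer products sum to a diagonal matrix whose last entry is $\omega$ and whose other entries are at most $\omega/r<1$. The coordinate points supply the remainder. By Lemma 2.1(b), $\mathrm{MVEE}(\mathcal A)=\mathcal E(S^*,0)$ with $S^*=\mathrm{diag}(1,\dots,1,\omega)$.

Let $\mathcal X$ be a $\rho$-shape core set, not necessarily symmetric, and let $p$ be optimal for $\mathcal X$. The matrix $S:=d\,\Sigma(p)$ satisfies

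$$\rho^{-2}S^*\preceq S\preceq\rho^2S^*.\tag{10}$$

Let $W/n$ be the probability that $p$ gives to the character points, and let $\Lambda_1\preceq\Lambda(p)$ be their contribution to $\Lambda(p)$. The equalities in Lemma 2.1(a) yield

$$W=\mathrm{tr}(\Lambda(p)^{-1}\Lambda_1)\le\mathrm{rank}\,\Lambda_1\le r+2\le n/2.$$

Under $p$, the coordinate $t$ has second moment $W/n$, and its mean is at most $W/n$ in absolute value. Its variance is therefore between $W/(2n)$ and $W/n$, so $W/3\le S_{dd}\le W$. From (10),

$$\frac\omega{\rho^2}\le W\le3\rho^2\omega=\frac{3h}{4\rho^2}.\tag{11}$$

Suppose that $\mathcal X$ omits both points $\pm(e^k,0)$ for some $k$. Then only character points contribute to that coordinate, and

$$S_{kk}\le W/r\le W/h<\rho^{-2},$$

contrary to (10). Thus $\mathcal X$ contains one of these two points for every $k$.

Let $Z$ be the principal submatrix of $n\Lambda(p)$ on the $z$ coordinates. Every point has $\|z\|\le1$, so $\mathrm{tr}\,Z\le n$. Applying (4) and Lemma 2.1(a) to the coordinate points of $\mathcal X$ gives $(Z^{-1})_{kk}\le1$ for every $k$. Hence

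$$\Psi(Z)\le n+(d-1)-2(d-1)=2.$$

The matrix $Z$ is block diagonal. Its leading block of order $r$ has the form in Lemma 5.1, with at most $|\mathcal X|$ nonzero weights of total $\alpha^2W\ge W/2$. Either $|\mathcal X|>h^2/2$, or that lemma and (11) give

$$|\mathcal X|\ge\frac{W^2}{128}\ge\frac{\omega^2}{128\rho^4}=\frac{h^2}{2^{11}\rho^{12}}.$$

In both cases the result follows from $h>d/8$. $\square$

In particular, no rule that keeps $O(d\log d)$ points can guarantee a factor better than $\Omega((d/\log d)^{1/12})$, regardless of its running time.

### 5.3 Hereditary Shape Core Sets

For the upper bound, we use the following theorem.

**Lemma 5.2 (Batson, Spielman, and Srivastava [3])** *Let $\sum_ix^i(x^i)^T=I$ in $\mathbb R^n$, and let $0<\theta<1$. There are nonnegative weights $s_i$, at most $\lceil n/\theta^2\rceil$ of them nonzero, with*

$$(1-\theta)^2I\preceq\sum_is_ix^i(x^i)^T\preceq(1+\theta)^2I.$$

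**Theorem 5.2** *Let $1\le\rho\le\sqrt d$. Every finite affinely spanning set in $\mathbb R^d$ has a hereditary $\rho$-shape core set of size $O(d^2/\rho^2)$. For some centrally symmetric set, every hereditary $\rho$-shape core set has size $\Omega(d^2/\rho^2)$.*

**Proof.** *Upper bound.* If $\rho<8$, take the support of an optimal vector with at most $n(n+1)/2$ positive components. That vector remains optimal for every intermediate set.

Now let $\rho\ge8$, assume standard position, and put $\theta:=\rho/(24\sqrt n)$. Apply Lemma 5.2 to the vectors $\sqrt{p_i^*}\,q^i$, and normalize the weights $s_ip_i^*$ to a probability vector $p'$. Its support $\mathcal X$ has at most $\lceil576n^2/\rho^2\rceil$ points.

On this support $\|q^i\|^2=n$, so $R:=\Lambda(p')^{1/2}$ satisfies $\mathrm{tr}\,R^2=n$. The ratio of the extreme eigenvalues of $R$ is at most $(1+\theta)/(1-\theta)$, and 1 lies between them. All eigenvalues of $R$ are therefore within $3\theta$ of 1, and in particular lie in $[1/2,2]$.

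Let $\mathcal X\subseteq\mathcal Y\subseteq\mathcal A$, and let $\Lambda$, $\Sigma$, and $c$ correspond to an optimal vector for $\mathcal Y$. Averaging the inequalities of Lemma 2.1(a) with respect to $p'$ gives $\mathrm{tr}(\Lambda^{-1}R^2)\le n$. Also $\mathrm{tr}\,\Lambda\le n$, since $\|q^i\|^2\le n$ throughout $\mathcal A$. Thus

$$\|\Lambda^{-1/2}R-\Lambda^{1/2}\|_F^2\le2n-2\,\mathrm{tr}\,R=\|R-I\|_F^2\le9n\theta^2=(\rho/8)^2.$$

For a unit eigenvector $v$ of $\Lambda$ with eigenvalue $\lambda$, it follows that

$$|\lambda^{-1/2}v^TRv-\lambda^{1/2}|\le\rho/8.$$

If $\lambda\ge1$, then $\lambda^{1/2}\le2+\rho/8\le\rho/2$. If $\lambda\le1$, then $\lambda^{-1/2}\le2(1+\rho/8)\le\rho/2$. Hence both $\Lambda$ and $\Lambda^{-1}$ are at most $(\rho/2)^2I$. By (5), the same holds for $\Sigma$ and $\Sigma^{-1}$, and both $\|c\|$ and $\|c\|_{\Sigma^{-1}}$ are at most $\rho/2$.

Every $x\in\mathrm{MVEE}(\mathcal Y)$ therefore satisfies $\|x\|\le(\rho/2)(1+\sqrt d)\le\rho\sqrt d$. Conversely, $\|x\|\le\sqrt d/\rho$ implies $\|x-c\|_{\Sigma^{-1}}\le\sqrt d/2+\rho/2\le\sqrt d$. This proves (2) for $\mathrm{MVEE}(\mathcal Y)$.

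*Lower bound.* Let $L:=\lceil5\rho^2\rceil$. If $d\le6L$, the bound follows because a core set has at least $d+1$ points. Otherwise, let $h\ge4$ be the largest power of two with $Lr\le d-1$, where $r=2h-2$. Then $h>d/(4L)$. Put $\alpha:=(1-1/h)^{1/2}$.

Write $x=(z,t)$ as before, and select $L$ disjoint groups of $r$ coordinates of $z$. Let $\mathcal A$ consist of

1. the points $\pm(v^\chi,0)$, with $v^\chi$ placed in any one group;
2. the four points $(\pm\alpha e^k,\pm1)$, for each coordinate $k$ in a group;
3. the points $\pm(e^k,0)$, for the remaining coordinates $k$.

All these points lie on the boundary of $\{\|z\|^2+t^2/h\le1\}$. Spread total weight $h$ uniformly over the points of type 2. This contributes $h$ to the last diagonal entry and $1/(2L)$ to each grouped coordinate. By (9), the other types supply the remainder required by Lemma 2.1(b). This ellipsoid is thus $\mathrm{MVEE}(\mathcal A)$.

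Suppose that $\mathcal X\subseteq\mathcal A$ has at most $10^{-5}Lh^2$ points. Let $\mathcal Y$ consist of $\mathcal X$, $-\mathcal X$, and all points of types 2 and 3. Write $\mathrm{MVEE}(\mathcal Y)=\mathcal E(S,0)$, and take weights as in Lemma 2.1(b). Then $S_{dd}$ is the total weight of type 2.

The principal submatrix $Z$ of $S$ on the $z$ coordinates is block diagonal, and $\mathrm{tr}\,Z\le d$. By (4), $(Z^{-1})_{kk}\le\alpha^{-2}$ for grouped coordinates, and $(Z^{-1})_{kk}\le1$ for the others. Hence

$$\Psi(Z)\le1+Lr(\alpha^{-2}-1)=1+2L\le3L.$$

At most $L/4$ groups have a block $H$ with $\Psi(H)>12$. At most $L/4$ groups have more than $4\cdot10^{-5}h^2$ characters represented in $\mathcal Y$.

Consider any of the remaining groups, of which there are at least $L/2$. By Lemma 5.1, its weight of type 1 is at most $h/4\le r/4$. On the other hand, $H_{kk}\ge1/(H^{-1})_{kk}\ge\alpha^2$, so $\mathrm{tr}\,H\ge3r/4$. Its weight of type 2 is therefore at least $r/2$.

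Summing over these groups gives $S_{dd}\ge Lr/4>\rho^2h$. Thus $\mathcal Y$ is not a $\rho$-shape core set, and every hereditary one has more than $10^{-5}Lh^2=\Omega(d^2/\rho^2)$ points. $\square$

## 6 Final Remarks

Rounding a polytope and finding its Löwner ellipsoid are usually done by the same algorithm, but their oracle complexities differ by almost a factor of $d$. For fixed $\epsilon$, a $(1+\epsilon)d$-rounding takes $O(d\log d)$ calls. An enclosing ellipsoid within any fixed factor $\rho>1$ of the Löwner ellipsoid takes $\Theta(d^2)$ calls, and a subset that reproduces the ellipsoid to this accuracy may need $\Theta(d^2)$ points. Randomization, line searches, and more aggressive dropping rules cannot change these worst-case orders.

Theorem 5.1 also shows the limit of sparsification here. Lemma 5.2 provides weights on $O(d)$ points that describe the ellipsoid within a constant factor. On our examples, replacing these weights by the optimal weights for the same points necessarily distorts the ellipsoid by a power of $d$.

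Two questions remain. For shape core sets that need not be hereditary, we have not determined the exponent of $\rho$: the worst-case size lies between $\Omega(d^2/\rho^{12})$ and $O(d^2/\rho^2)$ for $1\le\rho\le\sqrt d$. Also, Theorem 4.1 counts oracle calls rather than arithmetic operations. It leaves open whether a method that processes all the points together can find the shape as quickly as it finds a rounding.
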